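# Privacy-preserving Transfer Learning: A Proof without Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2018) transfer logistic regression models between organizations by splitting features and stacking predictors. Their main theorem says that both the source and the target data are differentially private. Known analyses of the underlying mechanism compare output densities through Jacobian determinants, and need smoothing and a limit theorem when the regularizer is not smooth. In this paper, we prove the theorem without these steps. First, we show that adding or deleting a record amounts to sliding the noise along parallel lines by a Lipschitz map. Privacy then follows because an $L$-Lipschitz map stretches an interval by a factor of at most $L$. The proof is self-contained, gives exactly the stated budgets, and covers every 1-strongly convex regularizer at once. Finally, we show that one misprint in the algorithm, later corrected by its authors, must be corrected for the theorem to hold.

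## 1 Introduction

An organization with few labeled records can benefit from a model trained elsewhere, provided that neither party's records are exposed. The PPTL-FS algorithm of (Guo et al. 2018) serves this purpose. It trains one private logistic regression on each block of source features, uses these models to regularize the target models, and combines the target models by a further private regression. Theorem 5 of that paper is the privacy guarantee. It rests on their Proposition 3, which treats the blockwise training for arbitrary 1-strongly convex regularizers.

Each regression uses objective perturbation (Chaudhuri, Monteleoni, and Sarwate 2011), and the privacy of that mechanism is where the difficulty lies. The proofs we know first compute the density of the released minimizer. However, privacy only asks for an inequality between two probabilities, which can be obtained by comparing two sets of noise vectors. Our contributions are the following:

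- We give a short covering argument for the privacy of objective perturbation. It never differentiates the regularizer or the minimizer, and it involves no matrix.
- We derive Proposition 3 and Theorem 5 of (Guo et al. 2018) from it, without assuming any earlier privacy result.
- We show that the theorem fails if a misprinted noise level is taken literally.

Section 2 reviews earlier work and states the algorithms. The complete proof is in Sections 3.2 and 3.3. Section 4 contains a comparison and the counterexample, and Section 5 concludes.

**Notation** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $B_r$ is the closed ball of radius $r$ about the origin. The noise distribution $\nu_\beta$ has density proportional to $e^{-\beta\|\mathbf b\|}$. The logistic loss $\ell(t)=\log(1+e^{-t})$ satisfies $|\ell'|\le1$ and $0\le\ell''\le\frac14$. For $m>0$, a function $F:\mathbb R^d\to\mathbb R$ is $m$-strongly convex if $F-\frac m2\|\cdot\|^2$ is convex. In that case the minimizer
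$$W_F(\mathbf b)=\arg\min_{\mathbf w}\;F(\mathbf w)+\mathbf b^\top\mathbf w$$
exists and is unique. For distributions, $P\le aP'$ means that $P(S)\le aP'(S)$ for every Borel set $S$.

## 2 Related Works

**1. Differential Privacy.** Two datasets of the same size are *neighbors* if they differ in at most one record.

**Definition 1.** (Dwork et al. 2006) *A mechanism is $\epsilon$-differentially private if its output distributions $P,P'$ on any two neighbors satisfy $P\le e^\epsilon P'$.*

The usual composition rules (Dwork and Roth 2014) will be needed only in the following form. Suppose that a first stage has distributions $P\le aP'$, and that, given any first-stage output $u$, a second stage has distributions $Q_u\le a'Q'_u$. Writing $S_u=\{v:(u,v)\in S\}$, we have
$$\int Q_u(S_u)\,dP(u)\le aa'\int Q'_u(S_u)\,dP'(u).\tag{1}$$
Thus the factors multiply for the joint output.

**2. Objective Perturbation.** This mechanism releases $W_F(\mathbf b)$ for a random $\mathbf b$. It is due to (Chaudhuri and Monteleoni 2008), and the analysis was corrected and extended in (Chaudhuri, Monteleoni, and Sarwate 2011). For twice differentiable regularizers, that analysis shows that noise and output are in bijection. A change of variables then gives the output density
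$$p(\mathbf w)=C\,e^{-\beta\|\nabla F(\mathbf w)\|}\det\nabla^2F(\mathbf w),\tag{2}$$
where $C$ normalizes $\nu_\beta$, and the two factors are compared between neighbors.

Later works refine this calculation for Gaussian noise (Redberg and Wang 2021; Redberg, Koskela, and Wang 2023). The shortest determinant estimate we know is in (Watkins and Arora 2026), where the matrix determinant lemma compares both Hessians with their common part. Nonsmooth regularizers were handled in (Kifer, Smith, and Thakurta 2012) by smooth approximation and a limit theorem for private mechanisms.

We borrow two ideas from this literature: matching noise vectors through the optimality condition, and comparing neighbors through their shared records. We also view $\nu_\beta$ as a mixture of uniform distributions on balls, as in (Hardt and Talwar 2010). The step we have not seen elsewhere is the replacement of (2) by a covering argument on lines.

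**3. Transfer Learning with Feature Splitting.** We restate Algorithms 3 and 4 of (Guo et al. 2018), with each objective multiplied by $n$.

---

**Algorithm 1** PLR-FS

**Require:** records $(\mathbf x_i,y_i)_{i=1}^n$ with $y_i=\pm1$; budget $\epsilon>0$; $K$ feature blocks with weights $q_k\ge0$ summing to $1$; parameters $\lambda_k>0$; regularizers $g_k$.

1. Scale block $k$ of $\mathbf x_i$ to have norm at most $q_k$, and multiply it by $y_i$ to get $\mathbf z_{ik}$.
2. Set $\epsilon'=\epsilon-2\sum_k\log\big(1+\frac{q_k^2}{4n\lambda_k}\big)$.
3. If $\epsilon'>0$, set $\beta=\epsilon'/2$ and $\Delta_k=0$. Otherwise, set $\beta=\epsilon/4$ and $\Delta_k=\frac{q_k^2}{4n(e^{q_k\epsilon/4}-1)}-\lambda_k$.
4. Draw independent $\mathbf b_k\sim\nu_\beta$ and **return** all $\bar{\mathbf w}^{(k)}=W_{F_k}(\mathbf b_k)$, where
$$F_k(\mathbf w)=\sum_{i=1}^n\ell(\mathbf z_{ik}^\top\mathbf w)+n\lambda_kg_k(\mathbf w)+\frac{n\Delta_k}2\|\mathbf w\|^2.$$

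---

**Algorithm 2** PPTL-FS

**Require:** datasets $\mathcal D_s,\mathcal D_t$; budgets $\epsilon_s,\epsilon_t$; blocks, weights and hyper-parameters.

1. *Source.* Run Algorithm 1 on $\mathcal D_s$ with budget $\epsilon_s$ and $g_k=\frac12\|\cdot\|^2$, obtaining $\{\bar{\mathbf w}_s^{(k)}\}$.
2. Split the indices of $\mathcal D_t$ at random into two nearly equal parts, giving $\mathcal D_{t0}$ and $\mathcal D_{t1}$.
3. *Level 0.* Run Algorithm 1 on $\mathcal D_{t0}$ with budget $\epsilon_t$ and $g_k=\frac{\eta_k}2\|\cdot\|^2+\frac{1-\eta_k}2\|\cdot-\bar{\mathbf w}_s^{(k)}\|^2$, obtaining $\{\bar{\mathbf w}_t^{(k)}\}$.
4. *Level 1.* Replace the features of each record of $\mathcal D_{t1}$ by its $K$ level-0 predictions. Run Algorithm 1 on the result with a single block, budget $\epsilon_t$ and $g=\frac12\|\cdot\|^2$, obtaining $\bar{\mathbf v}_t$.
5. **Return** $\{\bar{\mathbf w}_s^{(k)}\}$, $\{\bar{\mathbf w}_t^{(k)}\}$ and $\bar{\mathbf v}_t$.

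---

The single-block case of Algorithm 1 is the routine that Guo et al. call PLR. As usual, blocks, weights and hyper-parameters are chosen independently of the private records, and scaling acts on each record separately by a fixed rule. A block with $q_k=0$ has all $\mathbf z_{ik}=\mathbf 0$ and sees no data, so we omit such blocks.

We have corrected four misprints in the original pseudocode. Three are evident: a missing minus sign in the noise density, a missing block index on $\lambda$, and a missing square in the target regularizer. The fourth is that step 6 of their Algorithm 3 prints $\epsilon$ for $\epsilon'$. The authors' later version has $\epsilon'$ (Yao et al. 2019), and Section 4.2 shows that the printed value does not give the guarantee.

## 3 The Proposed Approach

Section 3.1 describes the shortest proof we can assemble from known tools. Section 3.2 gives the covering argument that replaces them, and Section 3.3 applies it to the two algorithms.

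### 3.1 First Attempt: Comparing Densities

One can apply (2) to each block, bound the ratio of determinants using the rank-one Hessian of a single record, and add the costs by (1). This works, but it has two burdens.

(A). It needs an exact formula for the output density, and hence a global inverse, a $d$-dimensional change of variables and a determinant estimate.

(B). It needs a second argument for nonsmooth regularizers. For $g=\frac12\|\cdot\|^2+\|\cdot\|_1$, the output equals $\mathbf 0$ with positive probability and has no density.

**Overview of proposed proof.** We stay in the space of noise vectors. Given an event, we cover the noise vectors that produce it under one objective by a Lipschitz image of those that produce it under the other. A covering needs no inverse and no derivative, which removes (A) and (B) together. The map moves points only in the direction of the changed record, so its Lipschitz constant is paid once rather than $d$ times.

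### 3.2 Building Block: Adding or Deleting One Record

We start with two standard facts about minimizers.

**Lemma 1.** *Let $G$ be $m$-strongly convex.*

*(i) If $\psi$ is differentiable and $\mathbf w$ minimizes $G+\psi$, then $\mathbf w=W_G(\nabla\psi(\mathbf w))$.*

*(ii) The map $W_G$ is $\frac1m$-Lipschitz.*

*Proof.* For any $\mathbf u$ and $0<t<1$, minimality of $\mathbf w$ and strong convexity give
$$\psi(\mathbf w)-\psi(\mathbf w+t(\mathbf u-\mathbf w))\le t\big(G(\mathbf u)-G(\mathbf w)\big)-\tfrac m2t(1-t)\|\mathbf u-\mathbf w\|^2.$$
Dividing by $t$ and letting $t\to0$, we get
$$G(\mathbf u)-G(\mathbf w)+\nabla\psi(\mathbf w)^\top(\mathbf u-\mathbf w)\ge\tfrac m2\|\mathbf u-\mathbf w\|^2,$$
which proves (i). For (ii), take $\psi=\mathbf b^\top(\cdot)$, $\mathbf w=W_G(\mathbf b)$ and $\mathbf u=W_G(\mathbf c)$, and add the same inequality with $\mathbf b$ and $\mathbf c$ exchanged. This gives $m\|\mathbf u-\mathbf w\|^2\le(\mathbf b-\mathbf c)^\top(\mathbf u-\mathbf w)\le\|\mathbf b-\mathbf c\|\,\|\mathbf u-\mathbf w\|$. ∎

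The next proposition is the core of the proof.

**Proposition 2.** *Let $F$ and $G$ be $m$-strongly convex, with $F(\mathbf w)=G(\mathbf w)+\phi(\mathbf z^\top\mathbf w)$, where $\phi=\pm\ell$ and $\|\mathbf z\|\le q$. Put $L=1+\frac{q^2}{4m}$. Then, for $\mathbf b\sim\nu_\beta$ and every Borel set $S$,*
$$\Pr[W_F(\mathbf b)\in S]\le Le^{\beta q}\,\Pr[W_G(\mathbf b)\in S].$$

*Proof.* We may assume $\mathbf z\ne\mathbf 0$, since otherwise $W_F=W_G$. The sets $A=W_F^{-1}(S)$ and $A'=W_G^{-1}(S)$ are Borel by Lemma 1(ii). Define
$$T(\mathbf c)=\mathbf c-\phi'\big(\mathbf z^\top W_G(\mathbf c)\big)\,\mathbf z.$$
This map moves each point parallel to $\mathbf z$ by a distance of at most $q$. It is $L$-Lipschitz, because $\phi'$ is $\frac14$-Lipschitz and $W_G$ is $\frac1m$-Lipschitz.

First, $A\subseteq T(A')$. Indeed, given $\mathbf b\in A$, put $\mathbf w=W_F(\mathbf b)$ and $\mathbf c=\mathbf b+\phi'(\mathbf z^\top\mathbf w)\mathbf z$. Lemma 1(i), with $\psi(\mathbf u)=\phi(\mathbf z^\top\mathbf u)+\mathbf b^\top\mathbf u$, gives $W_G(\mathbf c)=\mathbf w$. Hence $\mathbf c\in A'$ and $T(\mathbf c)=\mathbf b$.

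It follows that, for every $r\ge0$ and every line $\Lambda$ parallel to $\mathbf z$,
$$A\cap B_r\cap\Lambda\;\subseteq\;T(A'\cap B_{r+q}\cap\Lambda).$$
On $\Lambda$, the map $T$ sends each interval to an interval at most $L$ times as long. Since Lebesgue measure on a line is defined by covers with intervals, the length of $A\cap B_r\cap\Lambda$ is at most $L$ times that of $A'\cap B_{r+q}\cap\Lambda$. Integrating over these lines gives
$$\operatorname{vol}(A\cap B_r)\le L\operatorname{vol}(A'\cap B_{r+q}).$$

Finally, since $e^{-\beta\|\mathbf b\|}=\int_{\|\mathbf b\|}^\infty\beta e^{-\beta r}dr$,
$$\begin{aligned}\int_Ae^{-\beta\|\mathbf b\|}d\mathbf b&=\int_0^\infty\beta e^{-\beta r}\operatorname{vol}(A\cap B_r)\,dr\\&\le Le^{\beta q}\int_0^\infty\beta e^{-\beta(r+q)}\operatorname{vol}(A'\cap B_{r+q})\,dr\;\le\;Le^{\beta q}\int_{A'}e^{-\beta\|\mathbf b\|}d\mathbf b.\end{aligned}$$
Normalizing proves the claim. ∎

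### 3.3 Privacy Guarantee of PPTL-FS

It remains to add up the costs, first over feature blocks and then over the stages of Algorithm 2.

**Proposition 3.** (Guo et al. 2018, Proposition 3) *Algorithm 1 is $\epsilon$-differentially private for any 1-strongly convex regularizers $g_1,\dots,g_K$.*

*Proof.* Fix two neighbors, with objectives $F_k$ and $F_k'$. Deleting the loss of the changed record from either objective leaves the same function $H_k$. Put $m_k=n(\lambda_k+\Delta_k)$, which is positive in both cases of step 3. All three functions are $m_k$-strongly convex, even if $\Delta_k<0$, because the losses are convex and
$$n\lambda_kg_k+\tfrac{n\Delta_k}2\|\cdot\|^2=n\lambda_k\big(g_k-\tfrac12\|\cdot\|^2\big)+\tfrac{m_k}2\|\cdot\|^2.$$

Apply Proposition 2 to $(F_k,H_k)$ with $\phi=\ell$, and then to $(H_k,F_k')$ with $\phi=-\ell$. The distribution of $\bar{\mathbf w}^{(k)}$ therefore changes by a factor of at most $e^{2\beta q_k}(1+\frac{q_k^2}{4m_k})^2$. For a fixed dataset the block outputs are independent, although the blocks share labels. By (1) and $\sum_kq_k=1$, the logarithm of the joint factor is at most
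$$2\beta+2\sum_k\log\Big(1+\frac{q_k^2}{4m_k}\Big).\tag{3}$$
If $\epsilon'>0$, then $m_k=n\lambda_k$, and (3) equals $\epsilon'+(\epsilon-\epsilon')=\epsilon$. Otherwise $1+\frac{q_k^2}{4m_k}=e^{q_k\epsilon/4}$, and (3) equals $\frac\epsilon2+\frac\epsilon2=\epsilon$. ∎

**Theorem 4.** (Guo et al. 2018, Theorem 5) *In Algorithm 2, the source predictors are $\epsilon_s$-differentially private for $\mathcal D_s$, and the level-0 and level-1 predictors are jointly $\epsilon_t$-differentially private for $\mathcal D_t$. Both guarantees hold even when all the predictors are released together.*

*Proof.* Every regularizer used is $\frac12\|\cdot\|^2$ plus an affine function. So Proposition 3 applies to each call of Algorithm 1, whatever the earlier outputs are.

*Source.* Change a record of $\mathcal D_s$. Step 1 has factor $e^{\epsilon_s}$. Given its output, the remaining steps do not depend on $\mathcal D_s$ and have factor $1$. Now apply (1).

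*Target.* Change a record of $\mathcal D_t$. Condition on the source predictors and the split of indices, whose joint distribution is unaffected.

- If the record lies in $\mathcal D_{t0}$, step 3 has factor $e^{\epsilon_t}$. Given its output, step 4 receives identical inputs and has factor $1$.
- If the record lies in $\mathcal D_{t1}$, step 3 has factor $1$. Given its output, step 4 receives neighbors and has factor $e^{\epsilon_t}$.

In both cases (1) gives the joint factor $e^{\epsilon_t}$. One more use of (1) removes the conditioning. ∎

## 4 Comparison and Counterexample

### 4.1 Compared Proofs

Table 1 compares our proof with that of Section 3.1. The accounting over blocks and stages is common to both.

Table 1: What each proof needs for one block.

| Task | Density proof | Covering proof |
|---|---|---|
| Relate noise and output | bijection with a differentiable inverse | the inclusion $A\subseteq T(A')$ |
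| Compare probabilities | change of variables in $\mathbb R^d$ | Fubini's theorem |
| Bound the distortion | Hessians and the matrix determinant lemma | length of an interval |
| Allow nonsmooth $g$ | smoothing, convergence of minimizers, limit theorem | no extra step |

The first three savings apply already to the quadratic regularizers of Theorem 4. The fourth applies to Proposition 3 in its stated generality.

### 4.2 The Misprinted Noise Level

Read literally, step 6 of Algorithm 3 in (Guo et al. 2018) sets $\beta=\epsilon/2$ when $\epsilon'>0$. Then (3) gives $(2\epsilon-\epsilon')$-differential privacy. The following example shows that $\epsilon$-differential privacy can fail. It uses (2), and nothing in Sections 3.2 and 3.3 depends on it.

Take $K=1$, $n=d=2$, $\epsilon=10$, $g=\frac12\|\cdot\|^2$ and $m=n\lambda=\frac1{400}$. Then $\epsilon'=10-2\log101>0$, so the printed rule gives $\Delta=0$ and $\beta=5$. Consider the unit vectors $\mathbf a=(1,0)$ and $\mathbf u=(-\frac45,\frac35)$. Let $F$ and $F'$ be the objectives of the neighbors with scaled features $(\mathbf u,\mathbf a)$ and $(\mathbf u,\mathbf u)$, with all labels $+1$.

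Put $\mathbf w=(0,-20)$ and $s=1/(1+e^{-12})$, so that $0<1-s<10^{-5}$. Then
$$\|\nabla F(\mathbf w)\|=\big\|(0,\tfrac1{20})+s\mathbf u+\tfrac12\mathbf a\big\|<0.72,\qquad\|\nabla F'(\mathbf w)\|=\big\|(0,\tfrac1{20})+2s\mathbf u\big\|>2.02,$$
and
$$\frac{\det\nabla^2F(\mathbf w)}{\det\nabla^2F'(\mathbf w)}\ge\frac{m(m+\frac14)}{m\,(m+2s(1-s))}>100.$$
By (2), the ratio of output densities at $\mathbf w$ exceeds $100\,e^{6.5}>e^{11}$. Both densities are continuous, so a small ball about $\mathbf w$ violates Definition 1 with $\epsilon=10$. Thus the source guarantee already fails without the correction.

## 5 Conclusion and Future Works

We proved the privacy theorem of (Guo et al. 2018), with its stated budgets, for the algorithm with the noise level as its authors later corrected it. The only analytic ingredients are two basic facts about strongly convex minimizers, the effect of a Lipschitz map on intervals, and Fubini's theorem.

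Like the original theorem, our proof concerns exact minimizers. A natural next question is whether a covering argument can also simplify the analysis of finitely many gradient steps, for which Watkins and Arora (2026) establish a diffeomorphism.

## References

[Chaudhuri and Monteleoni 2008] Chaudhuri, K., and Monteleoni, C. 2008. Privacy-preserving logistic regression. In *Advances in Neural Information Processing Systems*.

[Chaudhuri, Monteleoni, and Sarwate 2011] Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. D. 2011. Differentially private empirical risk minimization. *Journal of Machine Learning Research* 12:1069–1109.

[Dwork and Roth 2014] Dwork, C., and Roth, A. 2014. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4):211–407.

[Dwork et al. 2006] Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*, 265–284.

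[Guo et al. 2018] Guo, X.; Yao, Q.; Tu, W.; Chen, Y.; Dai, W.; and Yang, Q. 2018. Privacy-preserving transfer learning for knowledge sharing. Preprint, an earlier version of (Yao et al. 2019).

[Hardt and Talwar 2010] Hardt, M., and Talwar, K. 2010. On the geometry of differential privacy. In *ACM Symposium on Theory of Computing*.

[Kifer, Smith, and Thakurta 2012] Kifer, D.; Smith, A.; and Thakurta, A. 2012. Private convex empirical risk minimization and high-dimensional regression. In *Conference on Learning Theory*, 25.1–25.40.

[Redberg and Wang 2021] Redberg, R., and Wang, Y.-X. 2021. Privately publishable per-instance privacy. In *Advances in Neural Information Processing Systems*. arXiv:2111.02281.

[Redberg, Koskela, and Wang 2023] Redberg, R.; Koskela, A.; and Wang, Y.-X. 2023. Improving the privacy and practicality of objective perturbation for differentially private linear learners. In *Advances in Neural Information Processing Systems*. arXiv:2401.00583.

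[Watkins and Arora 2026] Watkins, A., and Arora, R. 2026. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.

[Yao et al. 2019] Yao, Q.; Guo, X.; Kwok, J. T.; Tu, W.; Chen, Y.; Dai, W.; and Yang, Q. 2019. Privacy-preserving stacking with application to cross-organizational diabetes prediction. In *International Joint Conference on Artificial Intelligence*. arXiv:1811.09491.
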